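# WHEN DOES THE WILD BOOTSTRAP SURVIVE LEVERAGE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under non-stationary stochastic volatility, the wild bootstrap is known to be valid when there is no leverage. We ask whether it can be valid when there is. The limit volatility is taken to be a smooth, non-degenerate, non-explosive diffusion on $(0,\infty)$, with constant correlation $\rho\in(-1,1)$ between its shocks and the errors. If $\rho\neq0$, one-sided tests on the mean are never asymptotically exact. At every level one tail is strictly conservative and the other strictly liberal, according to the sign of $\rho$. The two-sided test behaves differently. For $\rho\ne0$ it is asymptotically exact at a given level, for all initial volatilities and sample spans, if and only if
$$d\sigma=-c\sigma^2du+\xi\sigma\,dW,\qquad c\ge0,\ \xi>0,$$
and it is then exact at every level. This family contains the limit of an integrated threshold GARCH model. Sufficiency rests on a theorem of Matsumoto and Yor, and necessity on a third-order expansion in the span. The Dickey–Fuller coefficient test has no exceptional family: its bootstrap $p$-value is asymptotically uniform for all initial volatilities and spans if and only if $\rho=0$.

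**Keywords:** Wild bootstrap; Leverage; Non-stationary stochastic volatility; Self-normalized martingales.

**JEL Classification:** C12, C22.

## 1. Introduction

This paper studies the wild bootstrap for time series whose volatility is persistent, random and correlated with past errors. Boswijk, Cavaliere, Georgiev and Rahbek (2021, henceforth BCGR) prove that the wild bootstrap is valid conditionally on the volatility path, under assumptions that exclude such leverage. Their analysis builds on Hansen (1995), Cavaliere and Taylor (2009) and Cavaliere and Georgiev (2020).

The exclusion is natural, since multipliers drawn independently of the data cannot reproduce leverage. BCGR regard the method as invalid when leverage is present, and their simulations of the left-tailed location test agree. A test, however, needs only one functional of the data to have the right law. We therefore ask for which volatility dynamics the unmodified wild bootstrap keeps its level in spite of leverage.

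We consider smooth one-factor diffusion volatility with constant correlation $0<|\rho|<1$. The answer depends on the test.

1. **One-sided location tests** are never asymptotically exact, and the direction of the error does not depend on the volatility coefficients. If $\rho<0$, the left-tailed test controls size and the right-tailed test over-rejects, at every level (Theorem 1).
2. **The two-sided location test** is asymptotically exact, for all initial values and spans, in precisely one two-parameter family of models (Theorems 2 and 3). Exactness at a single level already forces this family.
3. **The Dickey–Fuller coefficient test** is not asymptotically exact for all levels, initial values and spans in any model (Theorem 4).

Earlier work accommodates leverage by changing the procedure, for instance by sampling at equal increments of quadratic variation (Andersen, Bollerslev and Dobrev, 2007; Choi, Jacewitz and Park, 2016). We use that time change only in a proof, where it turns leverage into optional stopping. Starr and Woodroofe (1968) and Shin et al. (2019, 2020) determine the sign of the bias of sample averages under monotone stopping. Woodroofe (1986) gives asymptotic corrections to sequential confidence levels. A test requires an ordering of the whole distribution of the standardized mean, which Lemma 2 below provides without approximation.

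The identity behind Theorem 2 is known for $c=0$ and perfect correlation. It is Corollary 2.8 of Rapenne and Sabot (2023), and it follows from Matsumoto and Yor (2000) and the chi-square property of the inverse Gaussian law (Shuster, 1968). Our extension to $c>0$ and general $\rho$ is short. The main contributions are the sign theorem, the converse in Theorem 3 and the unit root result. We know of no earlier versions of these.

### Structure of the paper

Section 2 describes the tests and the volatility models. Sections 3, 4 and 5 treat one-sided, two-sided and unit root tests, and Section 6 concludes. The proofs are in the Appendix.

### Notation

We write $\phi$ and $\Phi$ for the standard normal density and cdf, $Z$ for a standard normal variable, and $P^*$ for probability given the data. The Hermite polynomials are defined by $\exp(\lambda x-\lambda^2/2)=\sum_k\lambda^kHe_k(x)/k!$. The $k$th Taylor coefficient of $f$ at zero is $[x^k]f$. Integrals over time without limits are over $[0,1]$.

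## 2. Set-up and preliminaries

### 2.1 Testing problems

For errors $\varepsilon_1,\dots,\varepsilon_n$, let
$$M_n(u):=n^{-1/2}\sum_{t\le nu}\varepsilon_t,\qquad U_n(u):=n^{-1}\sum_{t\le nu}\varepsilon_t^2 .$$
Starred quantities are computed from $\varepsilon_t^*:=\varepsilon_tw_t^*$. The $w_t^*$ are i.i.d. with mean zero and variance one, and independent of the data. We work under the null hypothesis, so the errors are observed in both of the following problems.

**Example 1 (location).** In the model $y_t=\theta+\varepsilon_t$, a hypothesized value of $\theta$ is tested with $T_n:=M_n(1)/U_n(1)^{1/2}$. The left-tailed, right-tailed and two-sided $p$-values are
$$p_n^L:=P^*(T_n^*\le T_n),\qquad p_n^R:=P^*(T_n^*\ge T_n),\qquad p_n^{\pm}:=P^*(|T_n^*|\ge|T_n|).$$

**Example 2 (unit root).** In the model $\Delta y_t=\theta y_{t-1}+\varepsilon_t$ with $y_0=0$, the hypothesis $\theta=0$ is tested with
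$$R_n:=\frac{M_n(1)^2-U_n(1)}{2\int M_n^2},\qquad p_n^{DF}:=P^*(R_n^*\le R_n).$$

### 2.2 Diffusion volatility with leverage

Let $W,W^\perp$ be independent Brownian motions. Put $B:=\rho W+\bar\rho W^\perp$, where $|\rho|<1$ and $\bar\rho:=(1-\rho^2)^{1/2}$.

**Assumption 1.** The functions $a>0$ and $b$ are infinitely differentiable on $(0,\infty)$. For every $s>0$, the solution of
$$d\sigma(u)=b(\sigma(u))\,du+a(\sigma(u))\,dW(u),\qquad\sigma(0)=s,$$
almost surely remains in $(0,\infty)$ for all $u\geq0$.

Write $M(u):=\int_0^u\sigma\,dB$ and $V(u):=\int_0^u\sigma^2$.

**Assumption 2.** For some $s,h>0$, $(M_n,U_n)\overset{w}{\to}(h^{-1/2}M(h\,\cdot),\,h^{-1}V(h\,\cdot))$ in $\mathscr D_2[0,1]$.

We call $h$ the *span*. Changing it amounts to replacing $(b,a)$ by $(hb,h^{1/2}a)$ on the unit interval.

Lemma 1 of BCGR, which permits leverage, gives primitive conditions for Assumption 2. It suffices that $\varepsilon_t=\sigma_tz_t$, where $\sigma_t$ is predictable and $z_t$ is a martingale difference with unit conditional variance, and that the volatility path and the normalized partial sums of $z_t$ converge jointly to $(\sigma(h\,\cdot),h^{-1/2}B(h\,\cdot))$.

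**Example V.1 (log-normal volatility).** For $\kappa\ge0$ and $\bar\sigma,\sigma_\eta>0$, let
$$d\log\sigma^2=-\kappa\log(\sigma^2/\bar\sigma^2)\,du+\sigma_\eta\,dW.$$

**Example V.2 (GARCH diffusion).** With the same parameter ranges, let
$$d\sigma^2=\kappa(\bar\sigma^2-\sigma^2)\,du+\sigma_\eta\sigma^2\,dW.$$
This is the limit of near-integrated GARCH (Nelson, 1990). Skewed innovations give $\rho\ne0$.

**Example V.3 (integrated threshold GARCH).** Let $z_t$ be i.i.d. $N(0,1)$, $\sigma_1=s$, $\vartheta>0$ and $|\gamma|\le1$. Consider the following version of the model of Zakoïan (1994):
$$\sigma_{t+1}=\sigma_t+n^{-1/2}\vartheta\big(|\varepsilon_t|-\gamma\varepsilon_t-\sqrt{2/\pi}\,\sigma_t\big).$$
Here $\log\sigma_t$ is a random walk. The invariance principle gives the limit $d\sigma=\xi\sigma\,dW$ with $h=1$, where $\xi=\vartheta(1-2/\pi+\gamma^2)^{1/2}$ and $\rho=-\gamma\vartheta/\xi$.

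### 2.3 Limits of the bootstrap $p$-values

Define
$$T:=\frac{M(h)}{V(h)^{1/2}},\qquad T_W:=\frac{\int_0^h\sigma\,dW}{V(h)^{1/2}},\qquad R:=\frac{M(h)^2-V(h)}{2\int M(hu)^2du}.$$
Conditioning on $W$ shows that
$$T=\rho T_W+\bar\rho Z,\qquad Z\text{ independent of }W.\tag{1}$$
Let $F_\sigma$ be the conditional cdf, given $\sigma$, of the variable obtained from $R$ by replacing $B$ with a Brownian motion independent of $\sigma$.

**Lemma 1.** *Under Assumptions 1 and 2, $F_\sigma$ is continuous and*
$$(p_n^L,\,p_n^R,\,p_n^\pm,\,p_n^{DF})\overset{w}{\to}\big(\Phi(T),\,\Phi(-T),\,2\Phi(-|T|),\,F_\sigma(R)\big).$$

Let $\pi_L,\pi_R,\pi_\pm,\pi_{DF}$ be the cdfs of these four limits. They depend on $(s,h)$. A test is called *exact at level $q$* if the corresponding $\pi(q)$ equals $q$. All four tests are exact at every level when $\rho=0$.

## 3. One-sided tests under leverage

**Theorem 1.** *Let Assumption 1 hold. If $\rho<0$, then*
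$$\pi_L(q)<q<\pi_R(q)\qquad\text{for all }q\in(0,1),\ s>0,\ h>0.$$
*If $\rho>0$, both inequalities are reversed.*

On the clock of its quadratic variation, $\int\sigma\,dW$ is a Brownian motion observed until the stopping time $V(h)$. Adding a positive drift to this Brownian motion raises volatility and postpones the stopping time. The theorem then follows from a general comparison, in which $\iota$ denotes the path $\iota(t)=t$.

**Lemma 2.** *Let $\beta$ be a Brownian motion in some filtration, and let $0<\tau<\infty$ be a stopping time. Suppose that, for each $t>0$, $\mathbb I\{\tau>t\}=D_t(\beta)$ almost surely. Here $D_t$ is a measurable $\{0,1\}$-valued functional of the path on $[0,t]$, and $\lambda\mapsto D_t(w+\lambda\iota)$ is nondecreasing for every path $w$. Then*
$$Ef(\beta_\tau/\sqrt\tau)\ge Ef(Z)$$
*for every $f\in C_b^2(\mathbb R)$ with $f'<0$. The inequality is strict if $ED_t(\beta+\iota)>ED_t(\beta)$ on a set of $t$ of positive Lebesgue measure.*

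**Remark 3.1.** Under negative leverage, the usual case for equity returns, the wild bootstrap finds a positive mean too often. A rejection in favour of a negative mean retains its nominal guarantee. Neither statement requires moments, stationarity or weak leverage. By averaging, both extend to a random initial value independent of $(W,W^\perp)$.

## 4. Validity of the two-sided test

### 4.1 An exact family

The errors in the two tails have opposite signs. They cancel exactly when
$$a(y)=\xi y,\qquad b(y)=-cy^2,\qquad\xi>0,\ c\ge0.\tag{2}$$
The solution is then
$$\sigma(u)=\frac{G(u)}{1+c\int_0^uG},\qquad G(u):=s\exp\big(\xi W(u)-\xi^2u/2\big),\tag{3}$$
so Assumption 1 holds. For $c=0$ this is the volatility of the SABR model (Hagan et al., 2002).

Let $\zeta(u):=\sigma(u)/V(u)$, and let $\mathcal G$ be the $\sigma$-field generated by $\{\zeta(u):0<u\le h\}$.

**Theorem 2.** *Under (2), for all $s,h>0$, the conditional density of $T_W$ given $\mathcal G$ is*
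$$\phi(y)\Big(1-\frac{y}{\sqrt{y^2+4r}}\Big),\qquad r:=\frac{s(\zeta(h)+c)}{\xi^2}.\tag{4}$$
*For every $\rho\in(-1,1)$, $T^2$ is $\chi_1^2$ distributed and independent of $\mathcal G$. Moreover, for all $q\in(0,1)$,*
$$\pi_\pm(q)=q,\qquad\pi_L(q)+\pi_R(q)=2q.$$

**Remark 4.1.** Given the entire volatility path, $T$ is $N(\rho T_W,\bar\rho^2)$, so the limit $p$-value is not conditionally uniform when $\rho\ne0$. On the other hand $(1/V)'=-\zeta^2$, so the path is determined by $\mathcal G$ and the single number $V(h)$. Conditional uniformity is thus restored by averaging over one scalar feature of the path. This statement concerns the limit variables, not conditioning in finite samples.

**Remark 4.2.** The law of $T^2$ does not depend on $s$. By the Markov property, under (2) the squared increments of $M$ over disjoint fixed intervals, each divided by its own integrated variance, are i.i.d. $\chi_1^2$.

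### 4.2 Characterization

**Theorem 3.** *Let Assumption 1 hold with $\rho\ne0$. Fix one level $q\in(0,1)$ and put $z:=\Phi^{-1}(1-q/2)$. The following are equivalent.*

*(i) For every $s>0$, $\pi_\pm(q)=q+o(h^3)$ as $h\downarrow0$.*

*(ii) The coefficients have the form (2).*

*(iii) The two-sided test is exact at every level, for all $s,h>0$.*

*Whether or not these hold, for fixed $s$ and $h\downarrow0$,*
$$\pi_\pm(q)=q+\tfrac23\rho^2z\phi(z)\,\frac{a(s)}s\Big(\frac{a(s)}s-a'(s)\Big)h+O(h^2).\tag{5}$$
*If $a(y)=\xi y$ for all $y$, then*
$$\pi_\pm(q)=q+\tfrac16\rho^2\xi^2z\phi(z)\big(b'(s)-sb''(s)\big)h^2+O(h^3).\tag{6}$$

**Remark 4.3.** The third order in (i) is needed. By (6), the model $d\sigma=(\omega-c\sigma^2)du+\xi\sigma\,dW$ with $\omega>0$ and $c\ge0$ has error $O(h^3)$ for every $s$, yet it lies outside (2).

### 4.3 Examples revisited

**Example V.1 (cont'd).** Here $\xi=\sigma_\eta/2$ and $b'(s)-sb''(s)=\sigma_\eta^2/8-\kappa\log(s/\bar\sigma)$. With leverage and $s=\bar\sigma$, the two-sided test over-rejects at short spans. The error is of order $h^2$.

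**Example V.2 (cont'd).** Again $\xi=\sigma_\eta/2$, but now
$$b'(s)-sb''(s)=-\frac{3\kappa\bar\sigma^2}{2s^2}-\frac\kappa2-\frac{\sigma_\eta^2}8<0 .$$
With leverage of either sign, the two-sided test is conservative at short spans.

**Example V.3 (cont'd).** This is (2) with $c=0$. The two-sided wild bootstrap test is asymptotically exact for every $\vartheta$ and every asymmetry parameter $\gamma$.

## 5. The unit root test

The sign of $R$ is that of $T^2-1$. This links the unit root test at level $q_0:=P(|Z|\le1)\approx0.683$ to the two-sided location test, and leaves (2) as the only candidate for exactness. The next result eliminates it.

**Theorem 4.** *Let Assumption 1 hold. Then $\pi_{DF}(q_0)=P(|T|\le1)$. Under (2), $\pi_{DF}(q_0)=q_0$, but for fixed $s$ the right derivative at $q_0$ satisfies*
$$\pi_{DF}'(q_0+)=1-\tfrac{152}{945}\rho^2\xi^2h+o(h),\qquad h\downarrow0.\tag{7}$$
*In every model satisfying Assumption 1 with $\rho\ne0$, there is an $s>0$ such that $F_\sigma(R)$ is non-uniform for all sufficiently small $h$. Hence the test is exact for all $(q,s,h)$ if and only if $\rho=0$.*

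**Remark 5.1.** The theorem locates a failure of uniformity at or near $q_0$. It does not determine the sign or size of the error at conventional levels.

## 6. Conclusions

For one-factor diffusion volatility with constant correlation, absence of leverage is necessary for exactness of the one-sided location tests. It is also necessary for exactness of the Dickey–Fuller coefficient test across all levels, initial values and spans. It is not necessary for size control in one tail, nor for exactness of the two-sided location test, and the models with the latter property are given by (2).

Theorems 3 and 4 do not exclude coincidences at particular pairs $(s,h)$. We have not treated state-dependent correlation, several volatility factors, the CUSUM test or the Dickey–Fuller $t$-ratio.

## Appendix: Proofs

### A.1 Proof of Lemma 1

Put
$$v(u):=\frac{V(hu)}{V(h)},\qquad K(u):=\frac{M(hu)}{V(h)^{1/2}}-v(u)T,\qquad Q(x):=\int(xv+K)^2 .$$
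Then
$$R=\frac{T^2-1}{2Q(T)}.\tag{A.1}$$
Given $W$, the process $M$ is Gaussian with covariance $\bar\rho^2V(u\wedge u')$, so $T$ and $K$ are conditionally independent. The variable with cdf $F_\sigma$ has the same form (A.1), with $T^*\sim N(0,1)$ and an independent centred Gaussian process $K^*$ of variance $v-v^2$.

For any real $r$, the polynomial $x^2-1-2rQ^*(x)$ is not identically zero. Indeed, its constant term is negative if $r\ge0$, and its leading coefficient is positive if $r<0$. Conditioning on $K^*$ shows that $F_\sigma$ has no atoms.

By Skorokhod's representation, take the convergence in Assumption 2 to be almost sure. It is uniform because the limit is continuous, so $\max_t\varepsilon_t^2/n\to0$. Along almost every realization, the Lindeberg functional central limit theorem shows that $M_n^*$ converges to a centred Gaussian process with independent increments and variance $h^{-1}V(h\,\cdot)$. The weak law for weighted i.i.d. sums gives $U_n^*(1)-U_n(1)\to0$ in $P^*$-probability.

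The bootstrap cdfs of $T_n^*$ and $R_n^*$ therefore converge to $\Phi$ and $F_\sigma$, uniformly by Pólya's theorem. Since $(T_n,R_n)\to(T,R)$, the lemma follows. ∎

### A.2 Proofs of Lemma 2 and Theorem 1

**Proof of Lemma 2.** Let $X_t:=\beta_t/\sqrt t$. On $[0,t]$ write $\beta=\beta^\circ+t^{-1/2}X_t\iota$, where the bridge $\beta^\circ$ is independent of $X_t$. Then
$$g_t(x):=ED_t(\beta^\circ+t^{-1/2}x\iota)$$
is a nondecreasing version of $P(\tau>t\mid X_t=x)$. For $0<t_0<t_1$, Itô's formula gives
$$Ef(X_{(\tau\vee t_0)\wedge t_1})-Ef(Z)=\int_{t_0}^{t_1}E\big[\mathbb I\{\tau>t\}\big(f''(X_t)-X_tf'(X_t)\big)\big]\frac{dt}{2t}.$$
The expectation on the right equals $\int_{\mathbb R}g_t(\phi f')'dx=\int_{\mathbb R}\phi|f'|\,dg_t\ge0$. Let $t_0\downarrow0$ and $t_1\uparrow\infty$. Bounded and monotone convergence yield
$$Ef(X_\tau)-Ef(Z)=\int_0^\infty\Big(\int_{\mathbb R}\phi|f'|\,dg_t\Big)\frac{dt}{2t}.$$
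The inner integral is positive unless $g_t$ is constant. Finally, $g_t$ is not constant if $ED_t(\beta+\iota)=Eg_t(Z+\sqrt t)$ exceeds $ED_t(\beta)=Eg_t(Z)$. ∎

**Proof of Theorem 1.** *Step 1: time change.* Let $\beta$ be the Dambis–Dubins–Schwarz Brownian motion of $\int\sigma\,dW$, on an enlarged space if necessary. Then $\tau:=V(h)$ is a stopping time for the time-changed filtration, and $T_W=\beta_\tau/\sqrt\tau$. For $t<V(\infty)$, the process $\Sigma_t:=\sigma(V^{-1}(t))$ satisfies
$$d\Sigma_t=\frac{b(\Sigma_t)}{\Sigma_t^2}\,dt+\frac{a(\Sigma_t)}{\Sigma_t}\,d\beta_t,\qquad V^{-1}(t)=\int_0^t\Sigma^{-2}.$$
Let $L(x):=\int_s^xy\,dy/a(y)$. By Itô's formula, $Y:=L(\Sigma)$ solves
$$Y_t=\int_0^tm(Y)+w_t\tag{A.2}$$
with $w=\beta$, for a smooth function $m$ on the open interval $I:=L((0,\infty))$.

*Step 2: a pathwise functional.* For any continuous $w$ with $w_0=0$, equation (A.2) has a unique maximal solution $Y^w$ in $I$. If its lifetime is finite, $Y^w$ tends to an endpoint of $I$. To see this, note that $m$ is locally bounded and $w$ is locally uniformly continuous. From any visit to a given compact set, the solution therefore continues for a time bounded away from zero, so it eventually stays outside that set.

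Put $\Sigma^w:=L^{-1}(Y^w)$, continued after the lifetime by its limit $0$ or $\infty$. Define
$$A_t(w):=\int_0^t(\Sigma^w)^{-2}\in[0,\infty],\qquad D_t(w):=\mathbb I\{A_t(w)<h\}.$$
We have $A_t(\beta)=V^{-1}(t)$ for $t<V(\infty)$, and $A_t(\beta)=\infty$ otherwise. Hence $D_t(\beta)=\mathbb I\{\tau>t\}$.

*Step 3: monotonicity.* For $\lambda>0$, the difference $Y^{w+\lambda\iota}-Y^w$ is continuously differentiable, with derivative $\lambda$ at each of its zeros. It is therefore positive for $t>0$ while both solutions exist. The order $\Sigma^{w+\lambda\iota}\ge\Sigma^w$ persists afterwards: if the lower path reaches $\infty$ so does the upper, and if the upper reaches $0$ so does the lower. Thus $D_t(w+\lambda\iota)\ge D_t(w)$.

*Step 4: strictness.* The order is strict just after time zero, so $A_\tau(\beta+\iota)<A_\tau(\beta)=h$. Also $(\Sigma^{\beta+\iota})^{-2}\le(\Sigma^\beta)^{-2}$, which is bounded near $\tau$. Hence $D_t(\beta+\iota)-D_t(\beta)=1$ on an interval to the right of $\tau$, almost surely. Fubini's theorem gives the strictness condition of Lemma 2.

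By (1), $P(T\le x)=Ef(T_W)$ with $f(y):=\Phi((x-\rho y)/\bar\rho)$, and $Ef(Z)=\Phi(x)$. Apply Lemma 2 to $f$ if $\rho>0$, and to $-f$ if $\rho<0$. It shows that $P(T\le x)-\Phi(x)$ is non-zero and has the sign of $\rho$, for every $x$. Since $T$ has a density, the theorem follows. ∎

### A.3 Proof of Theorem 2

We use Proposition 1.7 of Matsumoto and Yor (2000), in the form stated by Rapenne and Sabot (2023, Theorem 1(iii)):

> Let $\mathcal E_t:=\exp(W(t)-t/2)$ and $\mathcal Z_t:=\mathcal E_t^{-1}\int_0^t\mathcal E^2$. Given $\{\mathcal Z_u:u\le t\}$, the variable $\mathcal E_t$ has density $(2\pi\mathcal Z_tx^3)^{-1/2}\exp\{-(x-1)^2/(2\mathcal Z_tx)\}$ on $x>0$.

Let $P_c$ be the law of $\sigma$ on $[0,h]$, and abbreviate $\zeta=\zeta(h)$. Under $P_0$, Brownian scaling with $t=\xi^2h$ identifies $\mathcal E_t$ with $\zeta V(h)/s$ and $\mathcal Z_t$ with $\xi^2/(s\zeta)$. The conditional density of $V(h)$ given $\mathcal G$ is therefore proportional to
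$$x^{-3/2}\exp\{-(\zeta x-s)^2/(2\xi^2x)\}.$$
By Girsanov's theorem,
$$\frac{dP_c}{dP_0}=\exp\Big\{-\frac{c(\sigma(h)-s)}{\xi^2}-\frac{c^2V(h)}{2\xi^2}\Big\}.$$
The density process is a true martingale because it is bounded by $\exp(cs/\xi^2)$. Substitute $\sigma(h)=\zeta V(h)$ and put $\nu:=\zeta+c$. By Bayes' formula, the conditional density of $V(h)$ under $P_c$ is proportional to
$$x^{-3/2}\exp\{-(\nu x-s)^2/(2\xi^2x)\}.$$

Under $P_c$ we have $\xi\int_0^h\sigma\,dW=\sigma(h)-s+cV(h)=\nu V(h)-s$. So $T_W=y(V(h))$, where $y(x):=(\nu x-s)/(\xi\sqrt x)$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. It satisfies
$$x^{-3/2}dx=\frac{2\xi\,dy}{\nu x+s},\qquad\frac{2s}{\nu x+s}=1-\psi(y),\qquad\psi(y):=\frac y{\sqrt{y^2+4r}}.$$
The conditional density of $T_W$ is thus proportional to $\phi(1-\psi)$. This function integrates to one because $\psi$ is odd, which proves (4).

By (1) and the symmetry of the bivariate normal density, the conditional density of $T$ is $\phi(1-\tilde\psi)$, where
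$$\tilde\psi(x):=\int_{\mathbb R}\psi(\rho x+\bar\rho y)\phi(y)\,dy$$
is again odd. The values of this density at $x$ and $-x$ sum to $2\phi(x)$, which gives the remaining claims. ∎

### A.4 Expansions in the span

The next lemma is an elementary version of the small-noise expansions of Watanabe (1987).

**Lemma A.1.** *Let $X_\eta,\Lambda_\eta$ be Wiener functionals that are infinitely differentiable in $\eta$ in every $L^p$, $p<\infty$. Suppose that $X_0$ is a standard normal element of the first chaos, and that $\Lambda_0$ and all derivatives at $\eta=0$ have finite chaos expansions. Then there are polynomials $P_j$ such that*
$$E[\Lambda_\eta f(X_\eta)]=\sum_{j=0}^J\eta^jE[f(Z)P_j(Z)]+O(\eta^{J+1})$$
*for every $J$ and every smooth $f$ whose derivatives grow at most polynomially. The coefficient of $He_k$ in $P_j$ is $[\eta^j]E[\Lambda_\eta He_k(X_\eta)]/k!$.*

**Proof.** Each Taylor coefficient of the left side is a finite sum of terms $E[f^{(i)}(X_0)Y]$, where $Y$ has a finite chaos expansion and does not depend on $f$. For such $Y$, $E[Y\mid X_0]$ is a polynomial in $X_0$. Gaussian integration by parts removes the derivatives from $f$. Taking $f=He_k$ gives the last claim. ∎

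Fix $s$, and a smooth function $\chi$ supported in $(1/3,3)$ and equal to one on $[1/2,2]$. Put $\tilde a(y):=\chi(y)a(sy)/s$ and $\tilde b(y):=\chi(y)b(sy)/s$. On $[0,1]$ consider
$$dS=\{\delta\tilde b(S)+\ell S\tilde a(S)\}\,du+\eta\tilde a(S)\,dW,\qquad S(0)=1.\tag{A.3}$$
The solution stays in $[1/3,3]$. Since the coefficients are smooth with compact support, it is smooth in $(\ell,\delta,\eta)$ in every $L^p$, uniformly in time (Kunita, 1990, Chapter 4). Hence
$$\Gamma_k(\delta,\eta):=[\ell^k]\,E\Big(\int S^2\Big)^{-k/2}$$
is smooth. It is even in $\eta$ by the symmetry of $W$.

Now take $(\ell,\delta,\eta)=(0,h,\sqrt h)$. After Brownian rescaling, $S$ coincides with $\sigma(h\,\cdot)/s$ unless it leaves $[1/2,2]$. By the Burkholder–Davis–Gundy inequality, this has probability $O(\eta^j)$ for every $j$. Outside that event, $T_W$ equals
$$X_\eta:=\int S\,dW\Big/\Big(\int S^2\Big)^{1/2}.$$
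At $\eta=0$ we have $S\equiv1$, and the derivatives of $S$ are built from $W$ by finitely many products and integrations. So Lemma A.1 applies with $\Lambda_\eta=1$.

The Hermite generating function and Girsanov's theorem give
$$\frac{EHe_k(X_\eta)}{k!}=[\lambda^k]\,E\Big[\Big(\int S^2\Big)^{-k/2}\exp\Big(\lambda\int S\,dW-\frac{\lambda^2}2\int S^2\Big)\Big]=\eta^k\Gamma_k(\eta^2,\eta),\tag{A.4}$$
because the change of measure replaces $\ell=0$ by $\ell=\lambda\eta$. In particular, $P_j$ has degree at most $j$.

By (1), $\pi_\pm(q)=Ef(T_W)$ for the smooth bounded function $f(y):=P(|\rho y+\bar\rho Z|>z)$. Its odd Hermite coefficients vanish. For even $k\ge2$,
$$E[f(Z)He_k(Z)]=\rho^kE[\mathbb I\{|Z|>z\}He_k(Z)]=2\rho^k\phi(z)He_{k-1}(z).$$
Lemma A.1 with $J=7$ now yields
$$\pi_\pm(q)=q+2\phi(z)\sum_{k=2,4,6}\rho^kHe_{k-1}(z)\,h^{k/2}\,\Gamma_k(h,\sqrt h)+O(h^4).\tag{A.5}$$
Since $\Gamma_k$ is even in $\eta$, this is an expansion in integer powers of $h$.

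### A.5 Proof of Theorem 3

Theorem 2 gives (ii)⇒(iii), and (iii)⇒(i) is trivial. We derive (5) and (6) while proving (i)⇒(ii).

*Step 1: order $h$.* At $\delta=\eta=0$, (A.3) reads $S'=\ell g(S)$ with $g(y):=y\tilde a(y)$. Evaluating $g$ and $g'$ at $1$,
$$\int S^2=1+\ell g+\ell^2(g^2+gg')/3+O(\ell^3).$$
Hence $\Gamma_2(0,0)=g(2g-g')/3$. Since $g=a(s)/s$ and $g'=a(s)/s+a'(s)$, (A.5) gives (5). Under (i) it follows that $a(s)=sa'(s)$ for all $s$, so $a(y)=\xi y$.

*Step 2: order $h^2$.* Suppose $a(y)=\xi y$. The quantity $\Gamma_k(0,\eta)$ does not involve $b$, so it can be computed from (A.4) in the model with $b=0$. There $T_W^2$ is $\chi_1^2$ by (4), so $EHe_k(T_W)=0$ for even $k\ge2$.

In that model $T_W$ and $X_\eta$ have bounded moments of all orders, and they differ with probability $O(\eta^j)$ for all $j$. Thus $\Gamma_k(0,\eta)=O(\eta^j)$ for all $j$. For even $k\ge2$, Taylor's formula then gives
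$$\Gamma_k(h,\sqrt h)=h\,\partial_\delta\Gamma_k(0,0)+\tfrac12h^2(\partial_\delta^2+\partial_\delta\partial_\eta^2)\Gamma_k(0,0)+O(h^3).\tag{A.6}$$

To compute $\partial_\delta\Gamma_2(0,0)$, put $x:=\xi\ell$ and consider $S'=xS^2+\delta\tilde b(S)$ for small $x,\delta$. At $\delta=0$ we have $S(u)=1/(1-xu)$ and $\int S^2=1/(1-x)$.

A solution with $\delta=0$ started from $y$ at time $u$ has $\int_u^1S^2=y^2(1-u)/\{1-xy(1-u)\}$. The derivative of this expression in $y$, at $y=1/(1-xu)$, is $(1-u)(2-x-xu)/(1-x)^2$. Variation of constants gives
$$\partial_\delta\Big(\int S^2\Big)^{-1}\Big|_{\delta=0}=-\int(1-u)(2-x-xu)\,\tilde b\Big(\frac1{1-xu}\Big)du.$$
With derivatives evaluated at $1$, the coefficient of $x^2$ is
$$-\int(1-u)\big\{u^2(2\tilde b'+\tilde b'')-u(1+u)\tilde b'\big\}\,du=\frac{\tilde b'-\tilde b''}{12}.$$
So $\partial_\delta\Gamma_2(0,0)=\xi^2(b'(s)-sb''(s))/12$, and (6) follows from (A.5) and (A.6). Under (i), $b'(s)=sb''(s)$ for all $s$. Hence $b(y)=\omega-cy^2$ for some real $\omega,c$.

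*Step 3: order $h^3$.* For this drift, (A.3) becomes
$$dS=\chi(S)\{(t+xS^2)\,du+\xi\eta S\,dW\},\qquad t:=\omega\delta/s,\quad x:=\xi\ell-cs\delta.$$
In the parameters $(x,t,\eta)$ the equation does not involve $s$, and $\partial_\delta=(\omega/s)\partial_t-cs\,\partial_x$. By (A.5) and (A.6), the coefficient of $h^3$ in $\pi_\pm(q)$ is therefore a Laurent polynomial in $s$. Only $\partial_\delta^2\Gamma_2$ contributes a term in $s^{-2}$. The coefficient of $s^{-2}$ is
$$2\rho^2\xi^2\omega^2z\phi(z)\,[x^2t^2]\Big(\int S^2\Big)^{-1},\qquad\text{where }S'=t+xS^2,\ S(0)=1.\tag{A.7}$$
Write $S=S_0+xS_1+x^2S_2+O(x^3)$. Modulo $t^3$,
$$S_0=1+tu,\qquad S_1=u+tu^2+\tfrac13t^2u^3,\qquad S_2=u^2+\tfrac43tu^3+\tfrac23t^2u^4.$$
Then $\int S^2=I_0+xI_1+x^2I_2+O(x^3)$, where, modulo $t^3$,
$$I_0=1+t+\tfrac13t^2,\qquad I_1=1+\tfrac43t+\tfrac23t^2,\qquad I_2=1+\tfrac53t+\tfrac{17}{15}t^2.$$
It follows that
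$$[x^2]\Big(\int S^2\Big)^{-1}=\frac{I_1^2-I_0I_2}{I_0^3}=\Big(\frac{28}9-\frac{47}{15}\Big)t^2+O(t^3)=-\frac{t^2}{45}+O(t^3).$$
Under (i) the Laurent polynomial vanishes for all $s>0$. So (A.7) is zero, and $\omega=0$.

*Step 4: the sign of $c$.* Formula (3) solves the equation for any real $c$, until its denominator vanishes. If $c<0$, this happens in finite time with positive probability, contrary to Assumption 1. Hence $c\ge0$. ∎

### A.6 Proof of Theorem 4

We use the notation of Section A.1, with $\alpha:=\int v^2$ and $\|K\|^2:=\int K^2$.

*Step 1: the level $q_0$.* By the symmetry of $K^*$, given $T^*$ we have $T^*\int vK^*\ge0$ with probability at least $1/2$. On that event $Q^*(T^*)\ge\alpha T^{*2}$. By (A.1), $F_\sigma(0)=q_0$ and, for $r>0$,
$$F_\sigma(r)-q_0\ge\tfrac12P(0<1-Z^{-2}\le2r\alpha\mid\sigma)\ge c_0\min(r\alpha,1),\tag{A.8}$$
where $c_0>0$ is an absolute constant. Therefore $\{F_\sigma(R)\le q_0\}=\{R\le0\}=\{|T|\le1\}$, which is the first claim.

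Suppose that $\rho\ne0$ and (2) fails. Apply Theorem 3 with $z=1$. For some $s$, one of the coefficients of $h,h^2,h^3$ in (A.5) is non-zero, so $\pi_{DF}(q_0)\ne q_0$ for all small $h$.

Under (2), Theorem 2 gives $\pi_{DF}(q_0)=q_0$. It remains to prove (7), and we assume (2) from now on.

*Step 2: the derivative at $q_0$.* Fix $v$ and $K$, and let $Y$ have a bounded continuous density $f_Y$. We have $Q(x)\le2\alpha x^2+2\|K\|^2$. So for $r\alpha\le1/8$, the event $0<Y^2-1\le2rQ(Y)$ implies $0<Y^2-1\le8r(\alpha+\|K\|^2)$. Consequently
$$r^{-1}P\big(0<Y^2-1\le2rQ(Y)\big)\le8(\alpha+\|K\|^2)\sup f_Y,\tag{A.9}$$
and the left side tends to $f_Y(1)Q(1)+f_Y(-1)Q(-1)$ as $r\downarrow0$.

Apply this to $(T^*,K^*)$ and average over $K^*$. Since $K^*$ is centred with variance $v-v^2$, we obtain $F_\sigma'(0+)=2\phi(1)\int v$.

Let $r_t:=\sup\{r:F_\sigma(r)\le q_0+t\}$. For $t<c_0/8$, (A.8) gives $r_t\alpha\le t/c_0$. Also $r_t/t\to1/F_\sigma'(0+)$ as $t\downarrow0$, and
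$$\{q_0<F_\sigma(R)\le q_0+t\}=\{0<R\le r_t\}.$$
Given $(W,K)$, the variable $T$ is $N(\rho T_W,\bar\rho^2)$. By (A.9), the conditional probability of this event is at most a constant times $t(1+\|K\|^2/\alpha)$. This bound is integrable, since by (3) the suprema of $\sigma$ and $1/\sigma$ on $[0,h]$ have all moments. Dominated convergence gives
$$\pi_{DF}'(q_0+)=\frac{H(1)+H(-1)}{2\phi(1)},\qquad H(x):=E\Big[\frac1{\bar\rho}\,\phi\Big(\frac{x-\rho T_W}{\bar\rho}\Big)\frac{Q(x)}{\int v}\Big].\tag{A.10}$$

*Step 3: Hermite coefficients.* Put $\eta=\sqrt h$, and replace $\sigma(h\,\cdot)/s$ by the solution $S$ of (A.3) with $(\ell,\delta)=(0,\eta^2)$. By the same moment bounds and the Cauchy–Schwarz inequality, this changes $H(\pm1)$ by $O(\eta^j)$ for every $j$.

For the rest of the proof, let $M(u)=\int_0^uS\,dB$, $V(u)=\int_0^uS^2$ and $T=M(1)/V(1)^{1/2}$. Then $H$ is jointly smooth in $(\eta,x)$. It is the density of the measure $E[\Lambda;T\in dx]$, where $\Lambda:=\int M^2/\int V$.

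Apply Lemma A.1 to $(T,\Lambda)$ with compactly supported $f$. It identifies the Taylor coefficients of $H$ in $\eta$ as $\phi P_j$. So, through order $\eta^2$, (A.10) is the sum over even $k$ of $He_k(1)\mu_k$, where
$$\mu_k:=\frac{E[\Lambda He_k(T)]}{k!}=[\lambda^k]\int E\Big[J_kM(u)^2\exp\big(\lambda M(1)-\tfrac12\lambda^2V(1)\big)\Big]du,\qquad J_k:=\frac{V(1)^{-k/2}}{\int V}.$$

For fixed $u$, let $E^{\lambda,\nu}$ denote expectation after tilting by the stochastic exponential of $\int(\lambda+\nu\mathbb I_{[0,u]})\,dM$. Under this measure $S$ has the additional drift $\rho\xi\eta(\lambda+\nu\mathbb I_{[0,u]})\chi(S)S^2$. The integrand above is the second derivative at $\nu=0$ of $E^{\lambda,\nu}[J_k\exp\{(\lambda\nu+\nu^2/2)V(u)\}]$. It therefore equals
$$E^{\lambda,0}\big[J_k\{V(u)+\lambda^2V(u)^2\}\big]+2\lambda\,\partial_\nu E^{\lambda,\nu}[J_kV(u)]\big|_{\nu=0}+\partial_\nu^2E^{\lambda,\nu}[J_k]\big|_{\nu=0}.\tag{A.11}$$
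The tilted law of $S$ depends on $(\lambda,\nu)$ only through $\rho\xi\eta(\lambda,\nu)$. The dependence is smooth, with bounds uniform in $u$, so each derivative falling on the law yields a factor $\rho\xi\eta$. Hence $\mu_k=O(\eta^4)$ for $k\ge6$. Since $He_2(1)=0$ and $He_4(1)=-2$,
$$\pi_{DF}'(q_0+)=\mu_0-2\mu_4+O(\eta^3).\tag{A.12}$$
In both terms the coefficient of $\eta^2$ can be computed from the noiseless equation.

*Step 4: the two coefficients.* For $\mu_4$, only the term $\lambda^2V(u)^2$ in (A.11) contributes at order $\eta^2$. Along $S'=xS^2$ we have $V(u)=u/(1-xu)$, and
$$[x^2]\frac{\int V^2}{V(1)^2\int V}=[x^2]\frac{(1-x)^2(\frac13+\frac12x+\frac35x^2)}{\frac12+\frac13x+\frac14x^2}=\frac7{135}.$$
Thus $\mu_4=\frac7{135}(\rho\xi\eta)^2+O(\eta^3)$.

For $\mu_0$, set $\lambda=0$ in (A.11). The first term integrates to one and the second vanishes. For the third, the noiseless path is $S(r)=1/\{1-x(r\wedge u)\}$. Along it,
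$$\int V=\tfrac12+2xm_1+3x^2m_2+O(x^3),\qquad m_j:=\int(1-r)(r\wedge u)^j\,dr.$$
The second derivative of $1/\int V$ at $x=0$ is $64m_1^2-24m_2$. Here $m_1=\{1-(1-u)^3\}/6$, so $\int m_1^2\,du=1/56$, while $\int m_2\,du=1/20$. Thus $\mu_0=1-\frac2{35}(\rho\xi\eta)^2+O(\eta^3)$.

Since $\frac2{35}+\frac{14}{135}=\frac{152}{945}$, (A.12) gives (7). If $\rho\ne0$, this derivative differs from one for all small $h$, so $F_\sigma(R)$ is not uniform. If $\rho=0$, then $F_\sigma$ is the continuous conditional cdf of $R$, and $F_\sigma(R)$ is uniform. ∎
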